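# Instance-Optimal Early Termination for k-Representative Queries over Ranked Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-SIR query selects $k$ elements of a social stream that maximize a weighted sum of monotone submodular topic scores. Existing algorithms read per-topic ranked lists from the top and stop early, but they have no guarantee on how early. We ask whether a polynomial-time algorithm can be *instance optimal*, as the threshold algorithm is for top-$k$ queries, and we determine what this costs in approximation. We work in the sorted-access model, where only retrieved elements can be evaluated and list lengths are unknown.

For every $\beta\in(0,1]$, we give an explicit ratio $\alpha^*(\beta)$ and a polynomial-time $\alpha^*(\beta)$-approximation algorithm. On every instance, it reads no deeper than any $\beta$-approximation algorithm, whatever the running time of the latter. Unless P = NP, no larger constant ratio is possible when $k$ is part of the input. A larger ratio forces a polynomial-time algorithm to read almost all $n$ entries of a single list on instances where $n^{\delta}$ entries suffice for ratio $\beta$, for any fixed $\delta>0$.

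We show that $\alpha^*(\beta)=(1-1/e)\beta$ exactly when $\beta\le e^{-1/(e-1)}$, and that $0.55\le\alpha^*(1)\le0.5586$. Thus, unless P = NP, the usual ratio $1-1/e$ is incompatible with instance optimality even against exact algorithms. It becomes achievable when the exact competitor must answer the query with result size $\lceil ek\rceil$.

## 1 Introduction

Social search has to summarize a very large set of recent posts in real time. Wang, Li, and Tan [12] formulate this task as the *Semantic and Influence aware $k$-Representative* ($k$-SIR) query. Each topic scores a set of posts by the words it covers and the posts it influences. A query weights the topics and asks for the best $k$ posts.

Their algorithms, MTTS and MTTD, have approximation ratios $\frac12-\varepsilon$ and $1-\frac1e-\varepsilon$. Both owe their speed to *early termination*. They read the posts of each topic in decreasing order of individual score and stop once the unread posts cannot matter. This saves at least 98% of the evaluations in the experiments of [12]. However, the running times are expressed in terms of the number of elements retrieved, and that number is not bounded.

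A worst-case bound on this number would say little, because a list full of duplicates may hide a valuable post at its very end. For top-$k$ queries, Fagin, Lotem, and Naor [5] resolved this difficulty through *instance optimality*: on each input, compare the algorithm with the correct algorithm that reads least on that input. The following example shows that MTTS and MTTD are far from this standard.

**Example 1.** Consider one topic, $k=2$, and four words $1,2,3,4$ of unit weight. The list contains $v_1=\{2,3\}$, $v_2=\{1,2\}$, $v_3=\{3,4\}$, and then $n-3$ copies of $v_1$. Every score is 2, so after three entries the pair $\{v_2,v_3\}$ is provably optimal. MTTS keeps a candidate with a threshold in $(1,2]$ that accepts $v_1$ and never fills, so it reads all $n$ entries. MTTD retrieves all $n$ entries in its first round.

This raises a question: **how good can the result of an efficient algorithm be if it must stop as early as the best algorithm for each instance?**

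There are two challenges. An early stop requires a good solution among the retrieved elements. It also requires a proof that no *mixture* of retrieved and unread elements is much better. For top-$k$ queries both tasks are trivial, while for submodular scores both are NP-hard. We show that the two losses interact, and we compute their combined effect exactly.

Our contributions are as follows. All of them concern the sorted-access model of Section 3.

- We characterize the smallest depth $D_\beta$ at which a $\beta$-approximation algorithm can stop on a given instance. We define a curve $\alpha^*(\beta)$ that equals $(1-1/e)\beta$ up to $\beta_0=e^{-1/(e-1)}\approx0.5588$ and is strictly smaller afterwards. It satisfies $0.55\le\alpha^*(1)\le0.5586$. (Section 3)
- We propose Multi-Topic CertifiedGreedy (MTCG), which achieves ratio $\alpha^*(\beta)$ within depth $D_\beta$ on every instance. For example, it exceeds the guarantee of MTTS while never reading deeper than an exact algorithm. It also achieves ratio $1-1/e$ within the depth that an exact algorithm needs for result size $\lceil ek\rceil$. (Section 4)
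- We prove that $\alpha^*(\beta)$ is optimal for every $\beta$ unless P = NP, with $k$ part of the input. This holds already for $k$-SIR queries on one topic. (Section 5)

## 2 Related Work

**Early Termination on Ranked Lists.** The threshold algorithm and its approximate version are instance optimal among algorithms that access only objects already found by sorted access [5]. Our model follows that work, and Lemma 1 adapts its argument of completing the unread part of the input. Qin, Yu, and Chang [9] study diversified top-$k$ queries, where the result must be an independent set in a similarity graph. Their stopping bound has the same form as our Equation (1), and they evaluate it by solving an NP-hard problem exactly. We are not aware of an earlier instance-optimality guarantee or lower bound for polynomial-time submodular maximization over ranked lists.

**Submodular Maximization.** The greedy algorithm achieves $1-1/e$ [8], which is optimal unless P = NP [6]. The threshold methods [1, 2] behind MTTS and MTTD reduce the work per element, but still inspect every element. Upper bounds on the optimum derived from marginal gains go back to [8] and are used as online bounds in [7]. Balkanski, Qian, and Singer [3] develop stronger instance-specific bounds. These works bound the optimum of a fully known ground set. MTCG uses the classical bound at all result sizes at once. Our lower bound shows that no polynomial-time refinement improves its worst-case trade-off, unless P = NP.

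**Hardness of Coverage.** We use Feige's theorem [6] in the form proved by Ezra, Feldman, and Schlesinger [4], which controls every solution size. Hard instances that follow the progress of the greedy algorithm across several budgets also appear in Rubinstein and Zhao [10]. Our reduction takes two formulas and selects a satisfiable one. The fact that such a selector solves SAT is due to Selman [11].

## 3 Problem Formulation

### 3.1 Data Model

**Instance.** An instance $I$ has a set $E$ of $n$ active elements, a result size $k$, and $d$ query topics with weights $x_i>0$. Topic $i$ has a monotone submodular score $f_i:2^E\to\mathbb R_{\ge0}$ with $f_i(\varnothing)=0$. We write
$$f(S)=\sum_{i=1}^d x_if_i(S),\qquad \mathtt{OPT}=\max_{|S|\le k}f(S),\qquad c=1-1/e .$$
The ranked list $\mathsf{RL}_i$ contains the elements with $f_i(\{v\})>0$ in nonincreasing order of this score. The order of ties is part of the instance.

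**Scores.** We allow either all monotone submodular scores or only weighted coverage functions, and the results are the same for both classes. In the coverage case, retrieving an element reveals the items it covers and their weights.

The word-coverage and influence scores of [12] are weighted coverage functions. Our lower bound uses only a special case: one topic, a uniform word distribution, no repeated word within an element, and no references. The $k$-SIR score of $S$ is then proportional to the number of distinct words in $S$.

**Sorted Access.** An algorithm knows $k$ and the weights $x_i$, and it reads each list from the top. It may evaluate the scores on sets of retrieved elements, and it must return such a set. It is not told $n$, and it learns that a list has ended only by trying to read past the end.

Its *depth* on $I$ is the largest number of accesses it makes to one list. The total number of accesses lies between the depth and $d$ times the depth. Algorithms are deterministic unless stated otherwise.

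### 3.2 Benchmark Definition

An algorithm is *$\beta$-approximate* if, on every instance, it returns at most $k$ elements with score at least $\beta\cdot\mathtt{OPT}$.

**Definition 1 (Optimal Depth).** $D_\beta(I)$ is the minimum depth on $I$ of any $\beta$-approximate algorithm, with no restriction on running time.

For $h\ge1$, let $P_h$ be the set of elements among the first $h$ entries of any list. Let $u_{h,i}$ be the score of the $h$-th entry of $\mathsf{RL}_i$, or 0 if there is no such entry. Put $u_h=\sum_i x_iu_{h,i}$, and define
$$V_h=\max_{T\subseteq P_h,\ |T|\le k}f(T),\qquad U_h=\max_{T\subseteq P_h,\ |T|\le k}\big\{f(T)+(k-|T|)u_h\big\}.\tag{1}$$

**Lemma 1.** $V_h\ge\beta U_h$ holds if and only if $h\ge D_\beta(I)$.

The proof is given in Appendix A.1.

For explicit coverage instances and $\beta\le c$, restricting Definition 1 to polynomial-time algorithms does not change $D_\beta(I)$. A competitor tailored to $I$ can store the relevant list prefixes together with their best solution, and run the greedy algorithm on any other input.

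### 3.3 Properties and Challenges

Lemma 1 gives an optimal stopping rule, but neither $V_h$ nor $U_h$ can be computed efficiently. The following curve measures the resulting loss.

**Definition 2 (Trade-off Curve).** For $0<j\le1$ and $a\ge1$, let
$$A(t)=ja\,(1-e^{-t/j}),\qquad W=1-j+ja,\qquad L=\max_{0\le t\le1}\{A(t)+1-t\},$$
$$\Gamma_\beta=\max_{0\le t\le1}\big\{(1-e^{t-1})\,\beta L+e^{t-1}A(t)\big\}.$$
Then $\alpha^*(\beta)=\inf_{j,a}\Gamma_\beta/W$.

To interpret these quantities, scale the scores so that $ku_h=1$. Suppose that an efficient algorithm cannot rule out $jk$ retrieved elements of total value $ja$. Together with unread elements they would be worth $W$. This uncertainty is only possible if greedy progress is at least $A(t)$, which implies $U_h\ge L$. If a $\beta$-approximate competitor has stopped, the retrieved elements therefore contain a solution of value $\beta L$. The two facts together guarantee a greedy value of $\Gamma_\beta$.

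**Lemma 2.** We have $\alpha^*(\beta)\le c\beta$. Moreover, with
$$w=\frac{\beta(W-j\ln a)-ja}{1-j},$$
the infimum in Definition 2 may be restricted to pairs with $j<1$ and $w\ge ae^{-1/j}$. For these pairs,
$$L=W-j\ln a,\qquad \beta L>ja,\qquad \Gamma_\beta=\beta L-a^jw^{1-j}/e .$$

**Theorem 1.** Let $\beta_0=e^{-1/(e-1)}$.

1. $\alpha^*(\beta)=c\beta$ for $\beta\le\beta_0$, and $\alpha^*(\beta)<c\beta$ for $\beta>\beta_0$.
2. $0.55\le\alpha^*(1)\le0.5586$.
3. $\beta\,\alpha^*(1)\le\alpha^*(\beta)\le\alpha^*(1)$ for all $\beta\in(0,1]$.

The proofs are given in Appendices A.2 and A.3. Up to $\beta_0$, the only loss is the familiar factor $c$ for finding a solution. Beyond $\beta_0$, certifying the solution causes an additional loss.

| Notation | Description |
|---|---|
| $c$ | the constant $1-1/e$ |
| $P_h,\ u_h$ | elements retrieved at depth $h$; score bound for an unread element |
| $V_h,\ U_h$ | best value among retrieved elements; largest possible optimum |
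| $D_\beta$ | smallest depth that suffices for ratio $\beta$ |
| $G_r,\ m_r$ | greedy value after $r$ steps; gain of the next step |

*Table 1: Frequently used notation.*

## 4 Query Processing

### 4.1 Multi-Topic CertifiedGreedy Algorithm

MTCG reads all lists to a common depth and runs the greedy algorithm on the retrieved elements. The greedy gains give an upper bound $g(\ell)$ on the value of any $\ell$ retrieved elements. Filling the other $k-\ell$ positions with unread elements gives an upper bound $\widehat U$ on the optimum. MTCG stops once its solution reaches $\alpha\widehat U$. It uses the same ranked lists as [12], so index maintenance is unchanged.

**Algorithm 1: Multi-Topic CertifiedGreedy**

*Parameters:* a target ratio $\alpha\in(0,c]$ and a growth rate $\gamma\in[0,1]$.

1. Set $h\gets1$.
2. Read every list to depth $h$, and set $S_0\gets\varnothing$.
3. For $r=0,\dots,k-1$, obtain $S_{r+1}$ by adding to $S_r$ an element of $P_h$ with maximum marginal gain, if one remains. Write $G_r=f(S_r)$ and $m_r=G_{r+1}-G_r$.
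4. For $\ell=0,\dots,k$, set $g(\ell)\gets\min_{0\le r<k}\{G_r+\ell m_r\}$.
5. Set $\widehat U\gets\max_{0\le\ell\le k}\{g(\ell)+(k-\ell)u_h\}$.
6. If $G_k\ge\alpha\widehat U$, return $S_k$.
7. Set $h\gets\lfloor(1+\gamma)h\rfloor+1$ and go to Line 2.

**Example 2.** Run MTCG on Example 1 with $\alpha=0.55$ and $\gamma=0$. At depth 1 we have $G_2=2$ and $\widehat U=4$, so it continues. At depth 2 we have $G_2=3$ and $\widehat U=4$, so it returns $\{v_1,v_2\}$.

**Theorem 2.** MTCG terminates and is $\alpha$-approximate for every $\alpha\le c$.

The proof is given in Appendix A.4.

### 4.2 Depth Guarantees

**Theorem 3.** If $\alpha\le\alpha^*(\beta)$, then the depth of MTCG is at most $(1+\gamma)D_\beta(I)$ on every instance $I$.

With $\gamma=0$, MTCG therefore achieves ratio $0.55$ without ever reading deeper than an exact algorithm. By Theorem 1, it also achieves ratio $\frac12$ without ever reading deeper than a $0.91$-approximate algorithm.

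The full ratio $c$ is available against a competitor that must answer a larger query.

**Theorem 4.** Let $I'$ be the instance $I$ with result size $\lceil ek\rceil$. For $\alpha=c$, the depth of MTCG on $I$ is at most $(1+\gamma)D_1(I')$.

The proofs are given in Appendices A.5 and A.6.

**Complexity Analysis.** A check at depth $h$ evaluates $O(kdh)$ marginal gains and uses $O(k^2)$ further arithmetic operations. Let $H$ be the final depth. For $\gamma>0$ the depths grow geometrically, so MTCG evaluates $O(kdH/\gamma)$ marginal gains in total. For $\gamma=0$ it evaluates $O(kdH^2)$. Under Theorem 3, these costs depend on $D_\beta(I)$ rather than on the number of active elements.

## 5 Optimality of the Trade-off

Any improvement on $\alpha^*(\beta)$ forces an efficient algorithm to read almost the whole list on some instances where a short prefix suffices.

**Theorem 5.** Fix $\beta\in(0,1]$, $\alpha>\alpha^*(\beta)$, and $\delta\in(0,1)$. Unless P = NP, every polynomial-time $\alpha$-approximate algorithm has depth greater than $n-k$ on infinitely many instances with
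$$k\le n^\delta\qquad\text{and}\qquad D_\beta\le n^\delta .$$
This holds for $k$-SIR instances with one topic and no references. It holds even if the algorithm is told $n$ and the topic model and is only required to be correct on such instances.

The proof is given in Appendix A.7. It combines two coverage instances on a product universe. If only the second has a perfect cover, a competitor can find that cover and stop. If only the first has one, that cover combines with unread elements into a solution of value $W$, and stopping is unsafe. An efficient algorithm can neither distinguish these cases nor exploit the hidden covers.

Theorems 1 and 5 have the following consequence for $\varepsilon\le0.07$. Unless P = NP, no polynomial-time algorithm with the ratio $1-\frac1e-\varepsilon$ of MTTD has depth polynomial in $k$ and $D_1$. This limitation applies to every stopping rule.

Theorem 5 needs $k$ to grow. For constant $k$, the rule of Lemma 1 can be evaluated by enumeration in polynomial time.

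## 6 Conclusion

We determined the approximation ratio that polynomial-time algorithms can combine with instance-optimal depth for submodular queries over ranked lists, assuming P ≠ NP. Against $\beta$-approximate competitors it is $\alpha^*(\beta)$, and a greedy stopping certificate attains it. Against exact competitors it lies between $0.55$ and $0.5586$, strictly below $1-1/e$.

Our results are theoretical, and we have not evaluated MTCG experimentally. Two questions remain open: the best constant in place of $e$ in Theorem 4, and the corresponding curve for algorithms that read each element once with small memory.

## A Proofs of Lemmas and Theorems

### A.1 Proof of Lemma 1

Every $v\notin P_h$ has $f(\{v\})\le u_h$, so submodularity gives $\mathtt{OPT}\le U_h$. Consider the algorithm that stops at the first $h$ with $V_h\ge\beta U_h$ and returns a set attaining $V_h$. It terminates, because $u_h=0$ once all lists have ended, and it is $\beta$-approximate. Hence $V_h\ge\beta U_h$ implies $h\ge D_\beta(I)$.

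Conversely, suppose that a $\beta$-approximate algorithm has depth at most $h$ on $I$. Build an instance on $P_h\cup N$, where $N$ consists of $k$ new elements, with scores
$$f_i'(S)=f_i(S\cap P_h)+u_{h,i}\,|S\cap N| .$$
These scores are monotone and submodular, and they are weighted coverage functions if the $f_i$ are.

If $u_{h,i}=0$, list $i$ is unchanged. Otherwise, keep its first $h$ entries, place $N$ next, and then place the remaining elements of $P_h$ with positive score. This is a valid order.

The algorithm behaves identically on both instances and returns the same set $S\subseteq P_h$. The optimum of the new instance is $U_h$. Therefore $V_h\ge f(S)\ge\beta U_h$. ∎

### A.2 Proof of Lemma 2

Let
$$B(t)=A(t)+A'(t)=ja+(1-j)ae^{-t/j},$$
which is nonincreasing. The expression maximized in $\Gamma_\beta$ has derivative $e^{t-1}(B(t)-\beta L)$. Call a pair $(j,a)$ *regular* if $j<1$ and $\beta L\ge B(1)$.

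For $a=1$ we have $L=W=1$ and $\Gamma_\beta\le c\beta+j$, and the pair is regular for small $j$. Thus the infimum over regular pairs is at most $c\beta$.

**Pairs that are not regular.** If $j=1$, then $\Gamma_\beta/W\ge A(1)/W=c$, so the pair can be discarded.

Suppose that $j<1$ and $\beta L<B(1)$. Then $\Gamma_\beta=A(1)$, and $A(1)/W$ is nondecreasing in $a$. Decrease $a$ until either $\beta L=B(1)$ or $a=1$. In the first case we reach a regular pair with no larger ratio. Otherwise we reach $a=1$ with $B(t)>\beta$ on $[0,1]$, and the ratio is
$$A(1)=\int_0^1e^{t-1}B(t)\,dt\ge c\beta .$$
So only regular pairs are needed.

**Regular pairs.** Here $L\ge\beta L>ja>A(1)$. The concave function $A(t)+1-t$ is therefore not maximized at $t=1$. Its maximizer is $t=j\ln a$, which gives $L=W-j\ln a$. Regularity now reads $w\ge ae^{-1/j}$.

Conversely, this inequality implies $w>0$, and hence $j\ln a<1-j$. So the same formula for $L$ holds and the pair is regular.

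Since $w\le1\le a$, the equation $B(t)=\beta L$ has the solution $t=j\ln(a/w)\in[0,1]$. At this point $\beta L-A(t)=w$, so
$$\Gamma_\beta=\beta L-e^{t-1}w=\beta L-a^jw^{1-j}/e .\qquad∎$$

### A.3 Proof of Theorem 1

**Part 1.** Let $\beta\le\beta_0$ and take a regular pair. Put $b=\ln a$ and $y=1-e^{-j}\in(0,c)$. Choosing $t=j$ in Definition 2 gives
$$\Gamma_\beta-c\beta W\ \ge\ je^{j-1}(ca-\beta Q),\qquad Q=\frac{Wy}{j}+b\,(e^{1-j}-1).$$
The inequality $-\ln(1-y)\ge2y/(2-y)$ gives $y/j\le1-y/2$. Hence
$$Q\le1+(e-1)b+y\,(a-eb-\tfrac32).$$
The right side is affine in $y$, so it suffices to bound it by $ca/\beta_0$ at $y=0$ and at $y=c$.

- At $y=0$, the tangent to $\ln a$ at $a=e\beta_0$ gives $b\le-\frac1{e-1}+\frac a{e\beta_0}$. Thus $1+(e-1)b\le ca/\beta_0$.
- At $y=c$, the expression equals $ca+1-\frac32c<ca+0.06<ca/\beta_0$.

So $\Gamma_\beta\ge c\beta W$, and Lemma 2 gives $\alpha^*(\beta)=c\beta$.

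For $\beta>\beta_0$, fix $a=e\beta>1$ and let $j\to0$. Then $w\to\beta$, so the pair is eventually regular. Expanding the formulas of Lemma 2 gives
$$a^jw^{1-j}=\beta\big(1+j(a-\ln a-e+1)\big)+O(j^2),$$
$$\Gamma_\beta-c\beta W=-\beta j\,(c\ln\beta+1/e)+O(j^2).$$
The last expression is negative for small $j$, because $\ln\beta>-1/(e-1)$.

**Part 2.** For $\beta=1$, $j=0.48$, and $a=1.65$, we have $W=1.312$, $L=1.07162\ldots$, and $w=0.53774\ldots$. The pair is regular and $\Gamma_1=0.73278\ldots$, so $\Gamma_1/W<0.5586$.

For the lower bound, take any regular pair and define
$$\psi(z)=z-1-\ln z,\qquad p=j\ln a,\qquad X=(1-j)\psi(w),\qquad Y=j\psi(a).$$
Since $w=1-p/(1-j)>0$, we have $j<1-p$. Also $W=1+p+Y$ and $\Gamma_1=W-p-e^{-1-X}$. The claim $\Gamma_1\ge0.55W$ is thus equivalent to
$$0.55p+e^{-1-X}\le0.45+0.45Y.\tag{2}$$

Tangent lines of the exponential and the logarithm give, for $\sigma>0$,
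$$\psi(a)\ge\sigma\ln a-\big((1+\sigma)\ln(1+\sigma)-\sigma\big),\qquad \psi(w)\ge\ln1.8-0.8w .$$
With $\sigma=0.65$ and $\sigma=0.91$, these yield
$$Y\ge0.65p-0.177j,\qquad Y\ge0.91p-0.326j,\qquad X\ge0.8p-0.213(1-j).$$

*Case 1 ($X\le0.2$).* By convexity $e^{-X}\le1-0.9X$, so $e^{-1-X}\le0.368-0.331X$. The first and third bounds give $0.45Y+0.331X\ge0.55p-0.08$. Together these imply (2).

*Case 2 ($X>0.2$).* Now $e^{-1-X}<0.302$. The second bound and $j<1-p$ give $0.45Y\ge0.45(1.236p-0.326)\ge0.55p-0.147$. Again (2) follows.

**Part 3.** Definition 2 gives $\beta\Gamma_1\le\Gamma_\beta\le\Gamma_1$ for every pair. ∎

### A.4 Proof of Theorem 2

For $T\subseteq P_h$ with $|T|\le\ell$ and every $r<k$, monotonicity and submodularity give
$$f(T)\le f(S_r\cup T)\le G_r+\ell m_r.\tag{3}$$
Thus $f(T)\le g(\ell)$ for $\ell\le k$, and $\mathtt{OPT}\le U_h\le\widehat U$. Any returned set is therefore $\alpha$-approximate.

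For $1\le\ell\le k$, the definition of $g$ gives $m_r\ge(g(\ell)-G_r)/\ell$. By induction on $r$,
$$G_\ell\ge\big(1-(1-1/\ell)^\ell\big)\,g(\ell)\ge c\,g(\ell).\tag{4}$$
The inequality $G_\ell\ge c\,g(\ell)$ also holds for $\ell=0$, since $g(0)=0$.

When $u_h=0$, we have $\widehat U=g(k)$, and the test in Line 6 succeeds by (4). This happens at the latest when all lists have ended. ∎

### A.5 Proof of Theorem 3

We show that the test in Line 6 succeeds at every depth $h\ge D_\beta(I)$. This suffices, because a failed test has $h\le D_\beta-1$, so the next depth is at most $(1+\gamma)(D_\beta-1)+1\le(1+\gamma)D_\beta$.

The case $u_h=0$ was handled in Appendix A.4. Otherwise, scale the scores so that $ku_h=1$. Let $G:[0,1]\to\mathbb R$ be the piecewise linear function with $G(r/k)=G_r$. It is nondecreasing and has slope $km_r$ on $(r/k,(r+1)/k)$.

Applying (3) to a set attaining $V_h$ gives $G'\ge V_h-G$ almost everywhere. Integrating, we obtain
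$$G(1)\ge(1-e^{t-1})V_h+e^{t-1}G(t)\qquad(0\le t\le1).\tag{5}$$
Taking $T=S_r$ in (1) gives $U_h\ge G_r+1-r/k$. By interpolation and Lemma 1,
$$V_h\ge\beta U_h\ge\beta\,(G(t)+1-t)\qquad(0\le t\le1).\tag{6}$$

Let $\ell$ attain the maximum in Line 5, and put $j=\ell/k$. Then $\widehat U=g(\ell)+1-j$.

**Case 1 ($g(\ell)\le j$).** Here $\widehat U\le1$. Taking $t=0$ in (5) and (6) gives $G(1)\ge c\beta\ge\alpha^*(\beta)\widehat U$.

**Case 2 ($g(\ell)>j$).** Here $j>0$. Put $a=g(\ell)/j>1$, so that $\widehat U=W$. The inequalities $m_r\ge(g(\ell)-G_r)/\ell$ give $G'\ge a-G/j$ almost everywhere. Since $G(0)=0$, it follows that $G(t)\ge A(t)$ on $[0,1]$.

By (6), we get $V_h\ge\beta L$. Substituting both bounds into (5) and maximizing over $t$ gives
$$G_k=G(1)\ge\Gamma_\beta\ge\alpha^*(\beta)W=\alpha^*(\beta)\widehat U .\qquad∎$$

### A.6 Proof of Theorem 4

Let $k'=\lceil ek\rceil$. As in Appendix A.5, it suffices to show that the test succeeds at every $h\ge D_1(I')$.

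By Lemma 1 applied to $I'$, some $T\subseteq P_h$ with $|T|\le k'$ satisfies $f(T)\ge G_r+(k'-r)u_h$ for all $r<k$. By (3), we also have $f(T)\le G_r+k'm_r$. Hence
$$m_r\ge(1-r/k')u_h\ge cu_h .$$
Combining this with (4), for every $\ell\le k$,
$$G_k\ge G_\ell+(k-\ell)cu_h\ge c\big(g(\ell)+(k-\ell)u_h\big).$$
Thus $G_k\ge c\,\widehat U$. ∎

### A.7 Proof of Theorem 5

We use the following form of Feige's theorem.

**Fact** ([4, Proposition 3.2], extending [6]). For every fixed $\eta\in(0,1/e)$, a CNF formula can be mapped in polynomial time to a set system $(\Omega,\mathcal F)$ and an integer $\kappa$ with these properties:

- Every set has size $|\Omega|/\kappa$.
- If the formula is satisfiable, some $\kappa$ sets cover $\Omega$.
- Otherwise, for every $\ell$, any $\ell$ sets cover at most a fraction $1-e^{-\ell/\kappa}+\eta$ of $\Omega$.

The last property is stated in [4] for $\ell\le M\kappa$, where $M>1$ is any constant. With $M=\ln(1/\eta)$, it is trivial for larger $\ell$. Taking $q$ disjoint copies replaces $\kappa$ by $q\kappa$ and preserves all three properties, the last by concavity.

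Suppose that a polynomial-time $\alpha$-approximate algorithm $\mathcal A$ has depth at most $n-k$ on all but finitely many of the instances described in the theorem. We build a polynomial-time *selector*: given formulas $\varphi_1,\varphi_2$ of which exactly one is satisfiable, it identifies that one.

**Parameters.** By Lemma 2 and continuity, there are rational $j\in(0,1)$ and $a\ge1$ with
$$\beta L>ja\qquad\text{and}\qquad\Gamma_\beta<\alpha W .$$
Fix a small constant $\eta>0$ and a rational number $V$ with
$$\beta(L+ja\eta)\le V\le\beta(L+ja\eta)+\eta .$$
In particular, $V>ja$ and $V=\beta L+O(\eta)$. Constants in $O(\cdot)$ depend only on $j$ and $a$.

Apply the Fact to $\varphi_1$ and $\varphi_2$. By taking copies, obtain systems $(\Omega_1,\mathcal F_1)$ and $(\Omega_2,\mathcal F_2)$ with $\kappa_1=jk$ and $\kappa_2=k$. Here $k$ is polynomially bounded and exceeds any prescribed constant, in particular $1/\eta$.

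**Construction.** The weighted universe has three parts:

- $\Omega_1\times\Omega_2\times\{0,1\}$, where layer 1 has total weight $ja$, layer 0 has total weight $V-ja$, and weights are uniform within each layer;
- one common item of weight $1/k$;
- $k$ private items of weight $1/k$ each.

There are four kinds of elements:

1. For each $F\in\mathcal F_1$, an element covers the common item and $F\times\Omega_2\times\{1\}$.
2. For each $F\in\mathcal F_2$, an element covers the common item and $\Omega_1\times F\times\{0,1\}$.
3. There are $\lceil(h+k)^{1/\delta}\rceil$ *duplicates*, where $h=|\mathcal F_1|+|\mathcal F_2|+1$. Each covers only the common item.
4. There are $k$ *fresh* elements, each covering its own private item.

The ranked list contains the first two kinds in sorted order, then the duplicates, and finally the fresh elements. We have $h,k\le n^\delta$ and $u_h=1/k$.

All weights have a polynomially bounded common denominator. Replacing each item by a proportional number of words therefore gives a single-topic $k$-SIR instance of polynomial size, with the same scores up to scaling.

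Let $S$ be a set of at most $k$ elements, none of them fresh. Suppose it has $tk$ elements of the first kind and $yk$ of the second, so $t+y\le1$. Let $\rho_1$ and $\rho_2$ be the fractions of $\Omega_1$ and $\Omega_2$ covered by the corresponding sets. If $S\neq\varnothing$, then
$$f(S)=\frac1k+\rho_2V+(1-\rho_2)\,ja\rho_1 .\tag{7}$$
For $S=\varnothing$, the right side is an upper bound on $f(S)$.

**Case 1 (only $\varphi_2$ is satisfiable).** A perfect cover of $\Omega_2$ gives $V_h\ge V+1/k$.

For any $S\subseteq P_h$ with $|S|\le k$, the Fact gives $\rho_2\le y$ and $ja\rho_1\le A(t)+ja\eta$. Since $ja\rho_1\le V$, expression (7) is nondecreasing in $\rho_2$. Hence
$$f(S)+(k-|S|)u_h\le\frac1k+yV+(1-y)\big(A(t)+ja\eta\big)+1-y-t .$$
Write $t=(1-y)t'$ with $t'\in[0,1]$. Since $A(t)\le A(t')$, the right side is at most
$$\frac1k+yV+(1-y)\big(A(t')+1-t'+ja\eta\big)\le\frac1k+yV+(1-y)(L+ja\eta)\le\frac1k+\frac V\beta .$$
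Thus $\beta U_h\le V_h$, and Lemma 1 gives $D_\beta\le h\le n^\delta$.

By assumption, $\mathcal A$ has depth at most $n-k$ on this instance. Because $\varphi_1$ is unsatisfiable, its output satisfies
$$\rho_1\le1-e^{-t/j}+\eta .\tag{8}$$

**Case 2 (only $\varphi_1$ is satisfiable).** A perfect cover of $\Omega_1$ together with $(1-j)k$ fresh elements gives $\mathtt{OPT}\ge ja+1-j=W$.

Suppose that $\mathcal A$ has depth at most $n-k$. Its output $S$ then contains no fresh element. Because $\varphi_2$ is unsatisfiable,
$$1-\rho_2\ge e^{-y}-\eta\ge e^{t-1}-\eta .$$
If $\rho_1<1-e^{-t/j}+2\eta$, then (7) gives
$$\begin{aligned}f(S)&\le\frac1k+V-(1-\rho_2)(V-ja\rho_1)\\&\le(1-e^{t-1})V+e^{t-1}A(t)+O(\eta)\\&\le\Gamma_\beta+O(\eta).\end{aligned}$$
For sufficiently small $\eta$ this is less than $\alpha W$, contradicting the approximation guarantee. So either $\mathcal A$ has depth greater than $n-k$, or its output satisfies
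$$\rho_1\ge1-e^{-t/j}+2\eta .\tag{9}$$

**The selector.** Run $\mathcal A$ on the constructed instance. If its depth exceeds $n-k$, select $\varphi_1$. Otherwise, compute $\rho_1$ and $t$ from its output, and select $\varphi_1$ under (9) and $\varphi_2$ under (8). The two conditions can be distinguished with constant numerical precision. If neither holds, select arbitrarily. By the two cases above, the selection is correct whenever exactly one formula is satisfiable.

Finally, given any formula, apply the selector to the two restrictions of its first variable, keep the selected restriction, and repeat. A satisfiable formula remains satisfiable at every step, so checking the final assignment decides SAT in polynomial time. Therefore P = NP. ∎
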